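# TRACKING A DRIFTING CONVEX MINIMUM WITH ONE EXACT SUBGRADIENT PER STEP: THE OPTIMAL MEAN ERROR IN FIXED DIMENSION n ≥ 3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex Lipschitz function on a convex body in $R^n$ changes at each iteration by at most a known amount $\delta$ in the uniform norm. A procedure observes its exact value and one exact subgradient at the current point, and is charged the optimality gap at that point. We study the best attainable accuracy for fixed $n$ and $\delta\to0$. For $n\ge3$ the optimal long-run mean gap has order $\delta^{(2n+2)/(3n+1)}$. For every $n\ge1$ the optimal bound valid at all sufficiently late iterations has order $\delta^{1/2}$. The upper bounds come from a deterministic procedure which approximates the set of ε-solutions while optimizing. The lower bounds allow randomization. For $n\le2$ the order of the mean gap is not determined.

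## I. INTRODUCTION

Ermoliev and Gaivoronski (1982) considered the minimization of a convex function $\phi(x,u^s)$ whose parameter changes with the iteration number $s$, when observations are tied to the current control $x^s$. They proved that a change of size $\delta$ in the function moves its set of ε-solutions by $O(\delta/\varepsilon)$, and used this to track the set with a projected subgradient method. Their Theorem 3 requires a step-size $\rho$ with $\rho\varepsilon^2$ at least of order $\delta$. On a nonsmooth function the step itself causes errors of order $\rho$, so this analysis cannot give accuracy better than order $\delta^{1/3}$.

Their simplest procedure uses exact derivatives. In that case one could try to learn the shape of the ε-solution set as it moves. But the set can be explored only by moving the control, and every step outside it is paid for. What accuracy is then possible?

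The closest later result is that of Besbes, Gur and Zeevi (2015). With noisy gradients and total variation $V$ of the objective over $T$ iterations, the minimax total error has order $V^{1/3}T^{2/3}$. For $V=\delta T$ this is again a mean error of order $\delta^{1/3}$. If the whole function is revealed after each iteration, the mean error is $O(\delta)$ (see Jadbabaie et al. 2015).

For exact gradients, Yang et al. (2016) give bounds for smooth functions in terms of the path length of the minimizers. Uniform drift does not control that length. For a stationary function, exact subgradients give a finite total error (see, for instance, Cai et al. 2026). We know of no published bound better than $\delta^{1/3}$ for drifting Lipschitz convex functions with one exact subgradient per iteration.

We show that, for known $\delta$ and fixed $n\ge3$, the optimal mean error has exponent
$$\frac{2n+2}{3n+1}=\frac45,\ \frac{10}{13},\ \frac34,\ \dots$$
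Exact observations therefore more than double the exponent $1/3$, but remain polynomially worse than full information.

Several ingredients are borrowed.

- Centers of gravity go back to Levin (1965) and Newman (1965), and level sets of cutting-plane models to Lemaréchal, Nemirovskii and Nesterov (1995).
- Observing between a base point and a point proposed by a model is an idea found in Ben-Ameur and Neto (2007) and Nesterov and Shikhman (2015).
- The conflict between slow search and expensive overshoot is familiar from pricing (Kleinberg and Leighton 2003). Paes Leme et al. (2021) obtained a square-root law for pricing against a moving scalar value.
- Our counting argument is related to the approximation of convex bodies by polytopes (Dudley 1974).

## II. A SIMPLE EXAMPLE

This section is motivation only. Consider
$$f(x)=-\kappa x+\max\{0,x-\omega\},\qquad -1\le x\le1,$$
where $\kappa>0$ is small and $\omega\in[0,1]$ is unknown. We call the steep piece a *wall*. Observations to the left of the wall do not reveal its position.

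A procedure advancing with steps of length $\lambda$ has error of order $\kappa$ for about $1/\lambda$ iterations, and then overshoots by about $\lambda$. The slope $\kappa$ can be created in $\kappa/\delta$ iterations. This suggests the relation $\kappa\lambda\approx\delta$, and a largest error of order $\delta^{1/2}$.

On the line this difficulty is rare, since moving the wall far takes about $1/\delta$ iterations. In $R^n$ one can place about $w^{-(n-1)/2}$ separate walls around a ball, each uncertain by $w$. All of them can be moved *simultaneously* in about $w/\delta$ iterations, but they must be found one at a time. This is why the mean error depends on the dimension.

## III. GENERAL PROBLEM

Let $X\subset R^n$ be a compact convex set with nonempty interior. We choose units in which its diameter is 1. A *problem* is a sequence of convex 1-Lipschitz functions $f_s$ on $R^n$, with Borel subgradient selections $g_s$, such that
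$$|f_{s+1}(x)-f_s(x)|\le\delta,\qquad x\in X,\quad s=0,1,\dots\tag{1}$$
For example, (1) holds for $f_s=\phi(\cdot,u^s)$ if $\phi$ is $L$-Lipschitz in $u$ and $\|u^{s+1}-u^s\|\le\delta/L$. No parametric description is assumed to be known.

A *procedure* knows $X$ and $\delta$. It chooses $x^s\in X$ as a measurable function of earlier observations and a random seed, and then observes $f_s(x^s)$ and $g_s(x^s)$. Computation between observations is unrestricted. Put
$$e_s=f_s(x^s)-\min_X f_s,$$
$$R_p(\delta)=\inf\sup\ \limsup_{T\to\infty}\Big(\frac1T\sum_{s<T}Ee_s^p\Big)^{1/p},\qquad R_\infty(\delta)=\inf\sup\ E\limsup_{s\to\infty}e_s .$$
The infimum is over procedures and the supremum over problems. The letters $c,C$ denote positive constants depending only on $n$, $X$ and $p$.

**THEOREM 1.** *Fix $n$, $X$ and $p$. For all sufficiently small $\delta$ the following hold.*

*(a) If $n\ge1$, then $c\,\delta^{1/2}\le R_\infty(\delta)\le9\,\delta^{1/2}$.*

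*(b) If $n\ge3$ and $1\le p<(n+1)/2$, then*
$$c\,\delta^{\alpha}\le R_p(\delta)\le C\delta^{\alpha},\qquad \alpha=\frac{(p+1)(n+1)}{2pn+n+1}.\tag{2}$$
*In particular, $R_1(\delta)$ has order $\delta^{(2n+2)/(3n+1)}$.*

The upper bounds are proved in Sections IV and V, and the lower bounds in Sections VI and VII.

## IV. APPROXIMATION OF THE SET OF ε-SOLUTIONS

Choose $\varepsilon$ such that
$$72\,n\,\delta\ln(2/\varepsilon)\le\varepsilon\le1/2,\tag{3}$$
and put $\lambda=\delta/\varepsilon$. Then $\lambda\le1/(72n)$. This step-size has the order of the speed of the ε-solution set found by Ermoliev and Gaivoronski.

Our procedure does not use function values. It also tolerates small errors: it needs only a vector $\xi^s$ with
$$\|\xi^s-g_s(x^s)\|\le\varepsilon .$$

It stores a base point $z^s\in X$, a convex function $\Psi_s$ with $\min_X\Psi_s=0$, and a number $\Gamma_s$. Initially $z^0$ is arbitrary, $\Psi_0=0$ and $\Gamma_0=1$. Let $v^s$ be the center of gravity of
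$$P_s=\{y\in X\mid\Psi_s(y)\le\varepsilon\}.$$
The next control is
$$x^s=z^s+\lambda(v^s-z^s).$$
After observing $\xi^s$, compute $\sigma_s=\langle\xi^s,v^s-z^s\rangle$.

If $\sigma_s\le8\varepsilon$, the step is *accepted*, and we set
$$z^{s+1}=x^s,\qquad \ell_s(y)=\Gamma_s+\langle\xi^s,y-z^s\rangle-\varepsilon,\qquad\beta_s=\lambda\sigma_s .$$
Otherwise it is *rejected*, and we set
$$z^{s+1}=z^s,\qquad \ell_s(y)=\langle\xi^s,y-x^s\rangle-\varepsilon,\qquad\beta_s=0 .$$
In both cases
$$\mu_s=\min_X\max\{\Psi_s,\ell_s\},\qquad\Psi_{s+1}=\max\{\Psi_s,\ell_s\}-\mu_s,$$
$$\Gamma_{s+1}=\Gamma_s-\mu_s+\beta_s+3\delta .$$
Note that $\mu_s\ge0$, $\|\xi^s\|\le2$, and every $\Psi_s$ is 2-Lipschitz. Write $t_s=\mu_0+\dots+\mu_{s-1}$.

**THEOREM 2.** *Assume (1) and (3). Then*

*(a) $f_s(z^s)-\min_Xf_s\le\Gamma_s$ for all $s$, and $\Gamma_s\le8\varepsilon$ for $s\ge1/\delta$;*

*(b) $t_T\le1+11\delta T$;*

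*(c) at most $C(1+\delta T)/\varepsilon$ of the first $T$ steps are rejected.*

*Proof.* 1. We first show by induction that
$$f_s(y)-f_s(z^s)\ge\Psi_s(y)-\Gamma_s,\qquad y\in X.\tag{4}$$
This holds for $s=0$. The subgradient inequality gives
$$f_s(y)-f_s(x^s)\ge\langle\xi^s,y-x^s\rangle-\varepsilon\|y-x^s\|.\tag{5}$$
Taking $y=z^s$, we obtain
$$f_s(x^s)-f_s(z^s)\le\lambda\sigma_s+\delta.\tag{6}$$

For an accepted step, (4) and (6) give $f_s(y)-f_s(x^s)\ge\Psi_s(y)-\Gamma_s-\beta_s-\delta$. Also, (5) gives $f_s(y)-f_s(x^s)\ge\ell_s(y)-\Gamma_s-\beta_s$.

For a rejected step, adding (5) to (4) evaluated at $x^s$ gives $f_s(y)-f_s(z^s)\ge\ell_s(y)-\Gamma_s$.

Thus in either case
$$f_s(y)-f_s(z^{s+1})\ge\max\{\Psi_s(y),\ell_s(y)\}-\Gamma_s-\beta_s-\delta.$$
Replacing $f_s$ by $f_{s+1}$ costs at most $2\delta$, which proves (4) for $s+1$.

The first assertion of (a) follows, and in particular $\Gamma_s\ge0$. Since $\beta_s\le8\delta$,
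$$\Gamma_{s+1}\le\Gamma_s-\mu_s+11\delta.\tag{7}$$
Summation gives (b).

2. Call step $s$ *cutting* if $\ell_s(v^s)>2\varepsilon$, and let $\chi_s$ be the indicator of this event. Every rejected step is cutting, because for such a step
$$\ell_s(v^s)=(1-\lambda)\sigma_s-\varepsilon\ge\sigma_s/2-\varepsilon>3\varepsilon.\tag{8}$$
A step which is not cutting is therefore accepted, and has $\sigma_s\le3\varepsilon-\Gamma_s$. Hence
$$\Gamma_{s+1}\le\Gamma_s-\mu_s+6\delta-\lambda\Gamma_s\qquad\text{if }\chi_s=0.\tag{9}$$

3. The set $P_s$ contains the image of $X$ under the homothety of ratio $\varepsilon/2$ about a zero of $\Psi_s$. Consequently
$$H_s=\ln\frac{\operatorname{vol}P_s}{(\varepsilon/2)^n\operatorname{vol}X}$$
lies between $0$ and $n\ln(2/\varepsilon)$.

Let $Q=\{y\in X\mid\Psi_s(y)\le\varepsilon+\mu_s\}$. It contains both $P_s$ and $P_{s+1}$. By convexity, the homothety of ratio $\varepsilon/(\varepsilon+\mu_s)$ about a zero of $\Psi_s$ maps $Q$ into $P_s$. Thus
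$$\operatorname{vol}Q\le A\operatorname{vol}P_s,\qquad A=(1+\mu_s/\varepsilon)^n.$$

Grünbaum (1960) proved that a closed half-space containing the center of gravity of a convex body contains at least $1/e$ of its volume. Suppose the step is cutting and $\mu_s\le\varepsilon$. The part of $P_s$ where $\ell_s\ge\ell_s(v^s)$ is then disjoint from $P_{s+1}$, so
$$\operatorname{vol}P_{s+1}/\operatorname{vol}P_s\le A-1/e\le(1-1/e)A^2 .$$
If $\mu_s>\varepsilon$, then $A\ge2$, and the ratio is at most $A\le(1-1/e)A^2$. Since $\ln(1-1/e)<-1/3$, every step satisfies
$$H_{s+1}\le H_s+2n\mu_s/\varepsilon-\chi_s/3.\tag{10}$$
Summing (10) and using (b) proves (c).

4. Put $W_s=\Gamma_s+36\delta H_s$. By (3), $0\le W_s-\Gamma_s\le\varepsilon/2$ and $72n\delta/\varepsilon\le1$. From (7), (9) and (10),
$$W_{s+1}-W_s\le\begin{cases}-\delta,&\chi_s=1,\\ 6\delta-\lambda\Gamma_s,&\chi_s=0.\end{cases}$$
If $W_s\ge7.5\varepsilon$, then $\Gamma_s\ge7\varepsilon$, and $W_s$ decreases by at least $\delta$. Otherwise it increases by at most $6\delta\le\varepsilon/2$. Therefore
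$$W_s\le\max\{1+\varepsilon/2-s\delta,\ 8\varepsilon\},$$
which completes (a). ∎

Since $\|x^s-z^s\|\le\lambda$, we have $e_s\le8\varepsilon+\delta/\varepsilon$ for $s\ge1/\delta$. For small $\delta$ the choice $\varepsilon=\delta^{1/2}$ satisfies (3), and gives the upper bound in Theorem 1(a).

## V. THE COST OF REJECTED STEPS

For the mean error we must show that large values of $\sigma_s$ are rare. The following geometric fact does this.

**THEOREM 3.** *Let $n\ge2$ and $0<w\le1$. Assume that*

*(a) $v_1,\dots,v_N\in X$, $\ w\le\|\xi_i\|\le2$, and $0\le t_1\le\dots\le t_N\le t$;*

*(b) $\langle\xi_i,v_i-v_j\rangle\ge w-(t_j-t_i)$ whenever $i<j$.*

*Then $N\le C(1+t)\,w^{-(n+1)/2}$.*

*Proof.* Translate $X$ so that $\|v_i\|\le1$. Classify the indices by three data: the number $b\in\{2,1,\frac12,\dots\}$ with $b/2<\|\xi_i\|_\infty\le b$, a coordinate attaining this norm, and the sign of that coordinate. There are at most $2n$ classes for each $b$, and $b\ge w/\sqrt n$.

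Fix a class. After permuting and reflecting coordinates, write
$$\xi_i/\|\xi_i\|_\infty=(q_i,1),\qquad v_i=(y_i,\zeta_i),\qquad q_i,y_i\in R^{n-1}.$$
Put $r_i=2t_i/b-\zeta_i$ and $\eta=w/b\le\sqrt n$. Dividing (b) by $\|\xi_i\|_\infty$ gives
$$r_j\ge r_i+\langle q_i,y_j-y_i\rangle+\eta,\qquad i<j.\tag{11}$$

Let $S_i$ be the set of $(y,r)\in R^{n-1}\times R$ such that
$$r_i-\eta+\tfrac12\|y-y_i\|^2<r<r_i+\langle q_i,y-y_i\rangle-\tfrac12\|q_i\|^2 .$$
Its height over $y$ is the positive part of $\eta-\frac12\|y-y_i-q_i\|^2$. Its volume is therefore $c\,\eta^{(n+1)/2}$.

For $i<j$, (11) and the inequality $\langle q,h\rangle-\frac12\|q\|^2\le\frac12\|h\|^2$ give
$$r_i+\langle q_i,y-y_i\rangle-\tfrac12\|q_i\|^2\le r_j-\eta+\tfrac12\|y-y_j\|^2 .$$
Thus the sets $S_i$ are disjoint. They all lie in the region $\|y\|\le C$, $|r|\le C+2t/b$, so the class has at most
$$C(1+t/b)(b/w)^{(n+1)/2}\tag{12}$$
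members. Since $n\ge2$, the sum of (12) over dyadic $b\le2$ is at most $C(1+t)w^{-(n+1)/2}$. ∎

We now prove the upper bound in (2), for $n\ge2$ and $1\le p<(n+1)/2$.

Let step $r$ be rejected, and let $s>r$. By construction
$$\ell_r(v^s)-(t_s-t_r)\le\Psi_s(v^s)\le\varepsilon.$$
Together with (8) and $\sigma_r>8\varepsilon$, this gives
$$\langle\xi^r,v^r-v^s\rangle=\ell_r(v^r)-\ell_r(v^s)\ge\sigma_r/4-(t_s-t_r).$$

For $0<w<2$, let $N_T(w)$ count the rejected steps $s<T$ with $\sigma_s>w$. These steps have $\|\xi^s\|>w$, so Theorem 3 applies to them with $w/4$. Combining it with Theorem 2(b),(c), we obtain
$$N_T(w)\le C(1+\delta T)\min\{\varepsilon^{-1},w^{-(n+1)/2}\}.$$
Recall that $\sigma_s\le2$. Splitting the following integral at $w=\varepsilon^{2/(n+1)}$ gives
$$\sum_{s<T,\ \text{rejected}}\sigma_s^p=\int_0^2pw^{p-1}N_T(w)\,dw\le C(1+\delta T)\,\varepsilon^{2p/(n+1)-1}.$$

For $s\ge1/\delta$, (6) and Theorem 2(a) give $e_s\le9\varepsilon$ at accepted steps, and $e_s\le9\varepsilon+\lambda\sigma_s$ at rejected steps. Hence
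$$\limsup_{T\to\infty}\frac1T\sum_{s<T}e_s^p\le C\Big(\varepsilon^p+\delta\,(\delta/\varepsilon)^p\,\varepsilon^{2p/(n+1)-1}\Big).$$
The two terms are equal when $\varepsilon=\delta^\alpha$. Since $\alpha<1$, this choice satisfies (3) for small $\delta$, and the upper bound follows.

## VI. LOWER BOUND FOR THE LARGEST ERROR

Three reductions apply both here and in Section VII.

First, a fixed affine change of variables and a fixed rescaling of the functions affect only constants. Second, $R_p$ and $R_\infty$ are nondecreasing in $\delta$. It therefore suffices to treat a sequence of values $\delta\to0$ with bounded successive ratios.

Third, we may use random problems consisting of independent cycles. Errors are bounded, so Fatou's lemma shows that a lower bound on the expected mean, or expected maximum, in every cycle yields a single problem with the corresponding asymptotic bound.

For a maximum of several pieces, the observed subgradient is always taken from the first maximal piece in the order written.

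**THEOREM 4.** *For every $n\ge1$ and all sufficiently small $\delta$, we have $R_\infty(\delta)\ge c\,\delta^{1/2}$.*

*Proof.* Assume that the coordinate $x_1$ ranges over $[-1,1]$ on $X$. Fix an integer $\tau\ge2$ and put
$$f_s(x)=\kappa_sx_1+\max\{b_s,\ x_1-\omega\}.$$
A cycle starts with $\kappa_s=1/\tau$ and $b_s=1$. At this moment $f_s$ does not depend on $\omega$ on $X$, and a new $\omega$ is drawn uniformly from $[0,1]$.

In the first phase, $b_s$ decreases linearly to $0$ in $\tau^2$ steps. In the second, $\kappa_s$ decreases linearly to $-1/\tau$ in $\tau$ steps. Both changes are then reversed. The functions are 2-Lipschitz and the drift is at most $2/\tau^2$.

Condition on the seed and the earlier cycles. Let $\tilde x^s$ be the controls that the procedure would choose if the piece $x_1-\omega$ were deleted in this cycle. They do not depend on $\omega$. They coincide with the true controls up to and including the first step with $\tilde x^s_1-\omega>b_s$.

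Suppose that $\tilde x_1^s\ge0$ at some step of the first phase. The first such step also belongs to the true run, and there $e_s\ge1/\tau$.

Otherwise the runs agree throughout the first phase. With probability at least $1/2$, we then have $|\omega-\tilde x_1^s|\ge1/(8\tau)$ at all steps of the second phase, and $|\omega-\tilde x_1^s|\ge1/8$ at its last step. On this event, compare the control with a point whose first coordinate is $\omega$.

- If $\tilde x_1^s>\omega$ at some step of the second phase, the first such step has $e_s\ge(1-1/\tau)/(8\tau)$.
- If not, the last step has $e_s\ge1/(8\tau)$.

The expected maximum error in every cycle is thus at least $1/(32\tau)$, which proves the theorem. ∎

## VII. LOWER BOUND FOR THE MEAN ERROR

**THEOREM 5.** *Let $n\ge3$ and $1\le p<\infty$. For all sufficiently small $\delta$, we have $R_p(\delta)\ge c\,\delta^\alpha$, with $\alpha$ as in (2).*

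*Proof.* We may assume that $X$ contains the unit ball, and we allow Lipschitz constant 3.

1. *Directions.* Put $d=n-1\ge2$ and $N=2^{dm}$, where $m$ is a large integer. Divide $[0,1]^d$ into $N$ equal cubical cells. Hilbert's ordering (see Butz 1969) numbers them so that consecutive cells touch, and every dyadic cube formed from these cells receives consecutive numbers.

If $|i-j|\le2^{dk}$, cells $i$ and $j$ lie in equal or touching dyadic cubes of side $2^{k-m}$. Their centers are therefore within
$$C2^{-m}|i-j|^{1/d}\le C2^{-m}|i-j|^{1/2}$$
of each other. Distinct centers are at least $2^{-m}$ apart.

Apply the bi-Lipschitz map $y\mapsto(y,1)/\|(y,1)\|$ to the centers. We obtain unit vectors $\theta_1,\dots,\theta_N$, a number $w=c\,4^{-m}<1/2$, and a constant $K$ independent of $m$, such that
$$11w\le1-\langle\theta_i,\theta_j\rangle\le Kw|i-j|,\qquad i\ne j.\tag{13}$$

2. *The functions.* Put $\tau=\lceil N^{p/(p+1)}\rceil$, and take $m$ so large that $N\ge512\tau$. A cycle has $4N\tau$ steps. A number $b_s$ decreases linearly from $3w$ to $0$ during its first quarter, stays at $0$ during the middle half, and returns linearly to $3w$.

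Divide the middle half into $2N$ blocks of $\tau$ steps. Let $I_i$ be the union, over all cycles, of the blocks numbered $2i-1$. Then
$$\operatorname{dist}(s,I_j)\ge\tau|i-j|,\qquad s\in I_i.\tag{14}$$

At the start of each cycle draw $\omega_1,\dots,\omega_N$ independently and uniformly from $[0,w]$. Define
$$d_i(x)=1-\langle\theta_i,x\rangle,\qquad k_s(x)=\max\{b_s,\,2(\|x\|-1)\},$$
$$q_s(x)=\frac1N\max_j\Big\{d_j(x)-\frac{Kw}{\tau}\operatorname{dist}(s,I_j)\Big\},$$
$$f_s(x)=q_s(x)+\max\{k_s(x),\ \omega_1-d_1(x),\dots,\omega_N-d_N(x)\}.$$
These functions are convex and 3-Lipschitz. The term $q_s$ draws the minimum toward each wall in turn. Subgradient selections for $q_s$ and $k_s$ are fixed independently of the $\omega_i$.

Put $h_i(x,s)=d_i(x)+k_s(x)$. Wall $i$ can affect the observation at $x$ only if $h_i(x,s)<\omega_i$. Since $d_i(x)\ge1-\|x\|\ge-k_s(x)/2$, we have
$$h_i(x,s)\ge k_s(x)/2.\tag{15}$$
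In particular, $f_s$ does not depend on the $\omega_i$ when $b_s=3w$. Redrawing them causes no jump, and (1) holds with
$$\delta=(K+3)\,w/(N\tau).\tag{16}$$

If $h_i(x,s)\le w$, then $d_i(x)\le w$, and (15) gives $1-w\le\|x\|\le1+w$. Hence
$$\|x-\theta_i\|^2=\|x\|^2-1+2d_i(x)\le5w .$$
By (13), a given $x$ can satisfy $h_i(x,s)\le w$ for at most one $i$. We say that step $s$ *probes* wall $i$ if $h_i(x^s,s)\le w$.

3. *Two bounds on the error.* Suppose first that $h_i(x^s,s)<\omega_i$. Put $y=(1-w)x^s/\|x^s\|$. Then $\|y-x^s\|\le2w$ and $f_s(y)=q_s(y)+b_s$. Since $q_s$ is $(1/N)$-Lipschitz, comparison with $y$ gives
$$e_s\ge\omega_i-h_i(x^s,s)-2w/N.\tag{17}$$

Now suppose that $s\in I_i$, so that $b_s=0$. For $y=(1-\omega_i)\theta_i$ we have
$$d_j(y)=\omega_i+(1-\omega_i)(1-\langle\theta_i,\theta_j\rangle).$$
The left inequality of (13) shows that $d_j(y)\ge\omega_j$ for all $j$. The right inequality and (14) show that $q_s(y)\le\omega_i/N$. Thus $f_s(y)\le\omega_i/N$. On the other hand, $f_s(x)\ge d_i(x)/N+k_s(x)\ge h_i(x,s)/N$ for every $x$. Therefore
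$$e_s\ge\big(h_i(x^s,s)-\omega_i\big)/N,\qquad s\in I_i.\tag{18}$$

4. *The cost of one wall.* Fix a cycle and an index $i$. From now on $s$ ranges over this cycle. Condition on the seed and on all random variables except the current $\omega_i$.

Let $\tilde x^s$ be the controls obtained when wall $i$ is deleted in this cycle, and put $\tilde h_s=h_i(\tilde x^s,s)$. These quantities do not depend on $\omega_i$. The true controls equal $\tilde x^s$ up to and including the first step with $\tilde h_s<\omega_i$.

Let $J$ consist of the first $16\tau$ steps with $\tilde h_s\le w$, or of all such steps if there are fewer. Let $h^*=\min_{s\in I_i}\tilde h_s$. Call $i$ *good* if none of the following occurs:

(i) the true run probes wall $i$ more than $16\tau$ times;

(ii) $\tilde h_s<\omega_i\le\tilde h_s+w/(128\tau)$ for some $s\in J$;

(iii) $h^*-w/8<\omega_i\le h^*$.

Each step probes at most one wall, so (i) occurs for at most $N/4$ indices. Each of (ii) and (iii) has probability at most $1/8$. The expected number of good indices is therefore at least $N/2$.

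Let $i$ be good. Suppose there is a first step with $\tilde h_s<\omega_i$. The runs agree up to that step, and it belongs to $J$ because (i) fails. By (17) and the failure of (ii), this probe of wall $i$ has
$$e_s\ge\frac w{128\tau}-\frac{2w}N\ge\frac w{256\tau}.$$

If there is no such step, the runs agree throughout the cycle and $\omega_i\le h^*$. By (18) and the failure of (iii), all $\tau$ steps of $I_i$ have $e_s\ge w/(8N)$.

5. *Summation.* A step is counted for at most two indices: the wall it probes, and the index of the set $I_i$ containing it. Since $\tau^{p+1}\le2^{p+1}N^p$,
$$E\sum_{s\text{ in the cycle}}e_s^p\ \ge\ \frac N4\min\Big\{\Big(\frac w{256\tau}\Big)^p,\ \tau\Big(\frac w{8N}\Big)^p\Big\}\ \ge\ c\,N\tau\Big(\frac wN\Big)^p .$$
The cycle has $4N\tau$ steps, so $R_p(\delta)\ge c\,w/N$.

Finally, $w/N$ has order $2^{-m(n+1)}$. By (16), $\delta$ has order $2^{-m(2pn+n+1)/(p+1)}$. Thus $w/N$ has order $\delta^\alpha$. ∎

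This completes the proof of Theorem 1.

The assumption $n\ge3$ was used only for the right inequality in (13), which lets the minimum visit all the walls before they are redrawn. For $n=2$, Section V still gives $R_1(\delta)\le C\delta^{6/7}$, and hence the same bound for $n=1$ by adding a dummy variable. In both dimensions, the functions $\pm\delta x_1/2$ with independent random signs give $R_1(\delta)\ge c\,\delta$. We have not determined the order of $R_1$ for $n\le2$, or that of $R_p$ for finite $p\ge(n+1)/2$.
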